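# SHORT PROOFS OF THREE LIMIT THEOREMS FOR CERTAIN CONDITIONALLY IDENTICALLY DISTRIBUTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ take values in a Borel subset of a Polish space, with predictive distributions $\sigma_n=Q_n\sigma_{n-1}+(1-Q_n)\delta_{X_n}$, where $Q_n\in[0,1]$ is a function of $X_1,\ldots,X_{n-1}$. We give short, self-contained proofs of the limit theorems of Berti, Dreassi, Pratelli and Rigo for such sequences. If $Q_n\le\beta$ a.s. for all $n$ and a constant $\beta<1$, every run of equal observations lasts forever with conditional probability at least $\prod_{k\ge1}(1-\beta^k)$. Hence $(X_n)$ is a.s. eventually constant, and no lower bound on $Q_n$ is needed. If $\sigma_0$ is nondegenerate, all $Q_n>0$ and $\sum_n(1-Q_n)<\infty$ a.s., a single conditioning rules out convergence in probability. If $(Q_n)$ is nondecreasing and $\sum_nE(1-Q_n)<\infty$, the stable CLT for bounded functions reduces, through one estimate, to the CLT for bounded martingale differences, which is proved as well.

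*2020 Mathematics Subject Classification.* 60F05, 60F15, 60G09, 60G25.

*Key words and phrases.* Conditional identity in distribution, Predictive distribution, Run, Stable convergence, Time-dependent urn.

## 1. Introduction

In this note, $S$ denotes a Borel subset of a Polish space, with distance $d$, and $(X_n:n\ge1)$ is a sequence of $S$-valued random variables on a probability space $(\Omega,\mathcal A,P)$. We write $\mathcal F_0=\{\emptyset,\Omega\}$, $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and $\mathcal F_\infty=\sigma(X_1,X_2,\ldots)$. The law of $(X_n)$ is determined by its *predictive distributions*

$$\sigma_n=P(X_{n+1}\in\cdot\mid\mathcal F_n),\qquad n\ge0.$$

Our standing assumption is that, for each $n\ge1$,

$$\sigma_n=Q_n\,\sigma_{n-1}+(1-Q_n)\,\delta_{X_n},\tag{1}$$

where $Q_n$ is $\mathcal F_{n-1}$-measurable and $0\le Q_n\le1$. An equivalent form of (1) is

$$\sigma_n=\sigma_0\prod_{i=1}^nQ_i+\sum_{i=1}^n\delta_{X_i}(1-Q_i)\prod_{j=i+1}^nQ_j.\tag{2}$$

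### 1.1. The prediction rule

Rule (1) was proposed in [5] for Bayesian prediction without a prior; see [7] for a survey and [1] for related species sampling models. The choice $Q_n=(n-1+c)/(n+c)$, with $c>0$, gives a Dirichlet sequence, and a constant $Q_n$ gives exponential smoothing. Although $(X_n)$ need not be exchangeable, it is conditionally identically distributed (c.i.d.) in the sense of [2]: given $\mathcal F_n$, every $X_k$ with $k>n$ has law $\sigma_n$.

### 1.2. Earlier work

Berti, Dreassi, Pratelli and Rigo [6] proved a strong limit theorem, consisting of (i) and (ii) below, and the stable CLT (iii). These are Theorems 4, 5 and 6 in the preprint version of [6].

- (i) If $\alpha\le Q_n\le\beta$ a.s. for all $n$, with constants $0<\alpha\le\beta<1$, then $X_n$ converges a.s.
- (ii) If $\sigma_0$ is nondegenerate, $Q_n>0$ for all $n$ and $\sum_n(1-Q_n)<\infty$ a.s., then $X_n$ fails to converge in probability.
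- (iii) If $(Q_n)$ is a.s. nondecreasing and $\sum_nE(1-Q_n)<\infty$, the sample means of any bounded measurable function obey a stable CLT, whether centered at their limit or at the predictive means.

Their proof of (i) combines a telescoping identity, orthogonality, an $L^2$ bound and the convergence of the predictive means. A theorem on random measures [3] is then used to pass from test functions to $X_n$. For (ii), they rebuild the sequence from an i.i.d. sequence and an array of uniform variables. For (iii), they verify the four conditions of the CLT in [4], which itself rests on two martingale limit theorems, one for arrays and one for tail sums.

When $S$ has two points and the $Q_n\in(0,1)$ are nonrandom, (1) is the time-dependent Pólya urn of Pemantle [9]. For that urn, Sidorova [10, Theorem 1.1] shows that a.s. only one color is eventually drawn if $\liminf_n(1-Q_n)>0$. She obtains positive probability by writing the chance of an infinite initial run as a product, and probability one by appealing to a theorem of [9] on the limit proportion. This is the closest precedent we know for our proof of (i).

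### 1.3. Main results

We prove (i)–(iii) directly from (1).

- For (i), we use the same kind of product as in [10]. The point is that $Q_n\le\beta<1$ gives it a positive lower bound which depends neither on the starting time nor on the past. The familiar device of repeated trials then finishes the proof, on any $S$ and for random $Q_n$. The constant $\alpha$ disappears, and convergence improves to eventual constancy.
- For (ii), we keep only the first term of (2). That term also drives the proof in [6], but here no auxiliary variables are needed and one draw replaces two.
- For (iii), we show that, under its hypotheses, the predictive means are within $o(n^{-1/2})$ of their limit in $L^1$. What remains is a sum of bounded martingale differences.

The proofs of (i) and (ii) use only conditioning and can be read without Section 2. The proof of (iii) quotes no central limit theorem.

## 2. Preliminaries

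The facts in this section are classical. They serve only the CLT, and are proved so that the argument is complete.

### 2.1. Predictive means and sample means

For a bounded measurable $f:S\to\mathbb R$, set

$$M_n=\frac1n\sum_{k=1}^nf(X_k),\qquad Z_n=\int f\,d\sigma_n,\qquad D_n=f(X_n)-Z_{n-1}.$$

The $D_n$ are bounded martingale differences, and (1) gives

$$Z_n-Z_{n-1}=(1-Q_n)\,D_n.\tag{3}$$

As $Q_n$ is $\mathcal F_{n-1}$-measurable, $(Z_n)$ is a bounded martingale. Call $V$ its limit, a.s. and in $L^2$. The martingale $\sum_{k\le n}D_k/k$ is bounded in $L^2$, so Kronecker's lemma yields $\frac1n\sum_{k\le n}D_k\to0$ a.s. Therefore $M_n\to V$ a.s.

For the same reason, $\int f^2d\sigma_n$ and $\frac1n\sum_{k\le n}f^2(X_k)$ have a common a.s. limit $V^*$. In particular,

$$E(D_n^2\mid\mathcal F_{n-1})=\int f^2\,d\sigma_{n-1}-Z_{n-1}^2\xrightarrow{a.s.}V^*-V^2.\tag{4}$$

### 2.2. Stable convergence

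Let $L\ge0$ be a real random variable. For real random variables $Y_n$, the statement $Y_n\to\mathcal N(0,L)$ *stably* means that, for every $H\in\mathcal A$ with $P(H)>0$, the law of $Y_n$ under $P(\cdot\mid H)$ tends weakly to the Gaussian mixture $E\{\mathcal N(0,L)\mid H\}$. By Lévy's continuity theorem, this amounts to

$$E\big(1_He^{itY_n}\big)\to E\big(1_He^{-t^2L/2}\big)\quad\text{for all }t\in\mathbb R\text{ and }H\in\mathcal A.\tag{5}$$

Condition (5) is unaffected if we add to $Y_n$ a term that tends to $0$ in probability.

The next lemma is an easy case of the martingale CLT [8, Corollary 3.1], proved by the usual exponential compensation. For its use with c.i.d. sequences, see [2].

**Lemma 1.** *Let $(D_n)$ be martingale differences for $(\mathcal F_n)$, with $|D_n|\le1$ and $v_n:=E(D_n^2\mid\mathcal F_{n-1})\to L$ a.s. Then*

$$B_n:=\frac1{\sqrt n}\sum_{k=1}^nD_k\to\mathcal N(0,L)\quad\textit{stably}.$$

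*Proof.* Fix $t\in\mathbb R$ and, for $0\le k\le n$, put

$$G_{n,k}=\exp\Big\{\sum_{j=1}^k\Big(\frac{itD_j}{\sqrt n}+\frac{t^2v_j}{2n}\Big)\Big\}.$$

Then $|G_{n,k}|\le e^{t^2/2}$, and Taylor's formula gives

$$G_{n,k}-G_{n,k-1}=G_{n,k-1}\Big\{\frac{itD_k}{\sqrt n}+\frac{t^2(v_k-D_k^2)}{2n}\Big\}+O(n^{-3/2}),$$

with a constant depending only on $t$. The term in braces has mean $0$ given $\mathcal F_{k-1}$. Thus, if $m$ is fixed and $U$ is bounded and $\mathcal F_m$-measurable, summing over $m<k\le n$ yields

$$E(UG_{n,n})=E(UG_{n,m})+O(n^{-1/2})\longrightarrow E(U).$$

Such $U$ are dense in $L^1(\mathcal F_\infty)$, and the $G_{n,n}$ are uniformly bounded and $\mathcal F_\infty$-measurable. Conditioning on $\mathcal F_\infty$, we get $E(UG_{n,n})\to E(U)$ for every integrable $U$. Choose $U=1_He^{-t^2L/2}$. Since $\frac1n\sum_{j\le n}v_j\to L$ a.s., the difference $UG_{n,n}-1_He^{itB_n}$ is uniformly bounded and tends to $0$ a.s. This gives (5) for $B_n$. □

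## 3. Results

We start with (i). A *run* is a maximal block of consecutive equal observations, so the total number of runs is

$$R=1+\operatorname{card}\{n\ge1:X_{n+1}\ne X_n\}.$$

**Theorem 2.** *Suppose $Q_n\le\beta$ a.s. for all $n$, where $\beta<1$ is a constant, and let $p=\prod_{k\ge1}(1-\beta^k)$. Then $p>0$ and*

$$P(R>j)\le(1-p)^j\quad\text{for all }j\ge1.$$

*In particular, $(X_n)$ is a.s. eventually constant, and so it converges a.s.*

*Proof.* Since $\sum_k\beta^k<\infty$, we have $p>0$. On the event $\{X_n=\cdots=X_{n+k-1}\}$, applying (1) $k$ times gives

$$P(X_{n+k}\ne X_n\mid\mathcal F_{n+k-1})=Q_n\cdots Q_{n+k-1}\;\sigma_{n-1}\big(S\setminus\{X_n\}\big)\le\beta^k\quad\text{a.s.}$$

By successive conditioning over $k=1,2,\ldots$,

$$P(X_m=X_n\text{ for all }m\ge n\mid\mathcal F_n)\ge p\quad\text{a.s.}$$

The event $H_n$ that the $j$-th run starts at time $n$ belongs to $\mathcal F_n$, so $P(H_n\cap\{R>j\})\le(1-p)P(H_n)$. Summing over $n$ gives $P(R>j)\le(1-p)P(R>j-1)$, and the bound follows by induction. □

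The constant $p$ is sharp. If $\sigma_0$ is nonatomic and $Q_n=\beta$ for all $n$, both displayed inequalities in the proof are equalities for $n=1$, so that $P(R=1)=p$.

The second half of the strong limit theorem is just as short.

**Theorem 3.** *Suppose $\sigma_0$ is nondegenerate and, almost surely, $Q_n>0$ for all $n$ and $\sum_n(1-Q_n)<\infty$. Then $X_n$ does not converge in probability.*

*Proof.* As $S$ is separable, the support of $\sigma_0$ contains two distinct points. Let $4\epsilon$ be their distance, and let $\gamma>0$ be the smaller of the $\sigma_0$-masses of the open $\epsilon$-balls around them. Each $x\in S$ is at distance at least $2\epsilon$ from one of the two points, so $\sigma_0\{y:d(x,y)>\epsilon\}\ge\gamma$. By (2), $\sigma_n\ge Q_1\cdots Q_n\,\sigma_0$. Hence, for every $n$,

$$P\big(d(X_n,X_{n+1})>\epsilon\big)=E\big[\sigma_n\{y:d(X_n,y)>\epsilon\}\big]\ge\gamma\,E\Big(\prod_{i=1}^\infty Q_i\Big).$$

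The hypotheses make the infinite product a.s. positive. Thus $d(X_n,X_{n+1})$ does not tend to $0$ in probability. □

Neither proof uses the $\mathcal F_{n-1}$-measurability of $Q_n$. Theorems 2 and 3 therefore remain true if $Q_n$ is only $\mathcal F_n$-measurable, in which case $(X_n)$ need not be c.i.d.

We now return to the standing assumption and prove (iii), with the notation of Subsection 2.1.

**Theorem 4.** *Suppose $Q_n\le Q_{n+1}$ a.s. for all $n$ and $\sum_nE(1-Q_n)<\infty$. For every bounded measurable $f:S\to\mathbb R$, both*

$$W_n=\sqrt n\,(M_n-V)\qquad\textit{and}\qquad C_n=\sqrt n\,(M_n-Z_n)$$

*converge stably to $\mathcal N(0,L)$, where $L=V^*-V^2$.*

*Proof.* After rescaling, we may assume $|f|\le1/2$, so that $|D_n|\le1$. Put $a_n=1-Q_n$ and $T_n=\sum_{k\ge n}a_k$. The sequence $(a_n)$ is nonincreasing and $a_n$ is $\mathcal F_{n-1}$-measurable. By (3) and the orthogonality of martingale increments,

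$$E\{(V-Z_{n-1})^2\mid\mathcal F_{n-1}\}=E\Big\{\sum_{k\ge n}a_k^2D_k^2\;\Big|\;\mathcal F_{n-1}\Big\}\le a_n\,E(T_n\mid\mathcal F_{n-1}).$$

Apply the conditional Jensen inequality, then the Cauchy–Schwarz inequality and the bound $na_n\le T_1$. Since $E(T_1)<\infty$, we obtain

$$\sqrt n\;E|V-Z_{n-1}|\le E\sqrt{na_n\,E(T_n\mid\mathcal F_{n-1})}\le\sqrt{E(T_1)\,E(T_n)}\longrightarrow0.\tag{6}$$

Now, with $B_n=n^{-1/2}\sum_{k\le n}D_k$,

$$W_n-B_n=\frac1{\sqrt n}\sum_{k=1}^n(Z_{k-1}-V),\qquad C_n-W_n=\sqrt n\,(V-Z_n).\tag{7}$$

Both differences tend to $0$ in $L^1$ by (6), because $\sum_{k\le n}o(k^{-1/2})=o(\sqrt n)$. Finally, $B_n\to\mathcal N(0,L)$ stably by (4) and Lemma 1. □

In Theorem 4, the condition $\sum_nE(1-Q_n)<\infty$ can be relaxed to $\sum_n(1-Q_n)<\infty$ a.s. To see this, fix $K>0$ and let $a_n'=a_n1_{\{a_1+\cdots+a_n\le K\}}$. These weights are nonincreasing, $\mathcal F_{n-1}$-measurable and have sum at most $K$. So (6) holds for the martingale $Z_n'=Z_0+\sum_{k\le n}a_k'D_k$ and its limit. On $\{T_1\le K\}$ we have $Z_n'=Z_n$ for all $n$. Letting $K\to\infty$ shows that both differences in (7) tend to $0$ in probability, which is enough.
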